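# Inf-finitely determined functions of two and of three linear forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every infinite dimensional separable real Banach space has a fundamental and total biorthogonal system whose partial sum projections satisfy $\liminf_n|T(x-P_nx)|=0$ for every vector $x$ and every bounded operator $T$ into $\mathbb R^2$. Equivalently, all real-valued convex functions of two continuous linear forms are inf-finitely determined by this system. The number two is optimal. In Pisier's space, every biorthogonal system admits a vector $x$ and an operator $T$ into $\mathbb R^3$ such that $|TP_nx|\to\infty$, and such that the convex quadratic form $|T\cdot|^2$ is inf-finitely determined with respect to no point.

**Keywords:** Inf-finitely determined function, biorthogonal system, basis problem, recurrence, Pisier's space.

**MSC:** 46B15, 46B07, 46N10.

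**Contents**

1. Introduction
2. Biorthogonal systems and projections
3. Functions of two linear forms
4. Functions of three linear forms
5. Examples

## 1. Introduction

Let $E$ be an infinite dimensional real Banach space and let $(e_n,e_n^*)_{n\ge1}\subset E\times E^*$ be a biorthogonal system. Its partial sum projections are
$$P_nx=\sum_{k=1}^n e_k^*(x)e_k .$$
The system is *fundamental* if the $e_n$ span a dense subspace, and *total* if the $e_n^*$ separate points. The following notions are due to Bachir, Fabre and Tapia-García [1].

**Definition 1.** Let $f:E\to\mathbb R$ and $a\in E$. The function $f$ is *finitely determined with respect to $a$* if $f(a+P_n(x-a))\to f(x)$ for all $x\in E$. It is *inf-finitely determined with respect to $a$* if
$$\inf_{n\ge1} f(a+P_n(x-a))\le f(x)\qquad\text{for all }x\in E .$$
When no point is mentioned, the property is required for every $a$.

Our starting point is a comparison of two results of [1].

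(1) If $E$ is separable and has no Schauder basis, then for every fundamental biorthogonal system some continuous linear form is not finitely determined [1, Proposition 1]. Such spaces exist by Enflo's theorem [4]. So finite determination fails already for functions of one linear form.

(2) The optimality criterion [1, Theorem 3] does not need finite determination. It only asks for inf-finite determination with respect to the candidate minimizer.

Does the obstruction in (1) survive for the weaker notion used in (2)? If it does, how many linear forms are needed to produce it? We show that the answer is exactly three.

- Every infinite dimensional separable space has a fundamental and total system such that $Tx$ is a cluster point of $(TP_nx)$ for all $x\in E$ and all operators $T:E\to\mathbb R^2$. Every real-valued convex function of two continuous linear forms is then inf-finitely determined (Theorem 1).
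- In the space constructed by Pisier in [10], every biorthogonal system admits a vector $x$ and an operator $T$ into $\mathbb R^3$ with $n^{-\alpha}|TP_nx|\to\infty$ for all $\alpha<1/6$. Moreover, $T$ can be chosen so that $|T\cdot|^2$ is inf-finitely determined with respect to no point (Theorem 2).

The threshold is the same as in Pólya's theorem on random walks, and the heuristic reason is similar. In Pisier's space, partial sums of length $n$ cannot avoid fluctuations of size about $\sqrt n$, and $\sum n^{-m/2}$ diverges only for $m\le2$. The main difficulty is the critical case $m=2$, because one system has to work for all pairs $(x,T)$, with no exceptional set.

The closest positive results that we know for arbitrary separable spaces are those of Terenzi. In [13] he constructs a system in which $x^*(x)$ is the sum of a rearrangement of $\sum e_n^*(x)x^*(e_n)$, the rearrangement depending on $x$ and $x^*$. In [14] the vector $x$ itself is the sum of a rearrangement, depending on $x$, of its expansion. Definition 1 permits no rearrangement, and the order in Theorem 1 is fixed once and for all. On the other hand, Terenzi's systems satisfy $\sup_n\|e_n\|\|e_n^*\|<\infty$, which we do not claim. We borrow his idea of using a non-negligible coefficient of $x$ to control later terms of the expansion; see Vershynin's account [15].

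The stronger requirement $\liminf_n\|x-P_nx\|=0$ for all $x$ defines the bases with individual brackets of Kadets [5], see also [7]. For general sequences, weak cluster points and cylinders with finite dimensional base were studied by Kadets [6] and Shkarin [12]. A change of behaviour in dimension three already appears in [6], for coverings by cylinders.

Section 2 restates the problem in terms of chains of projections. Section 3 proves the positive result, first in finite dimension and then in $E$. Section 4 proves the lower bound, and Section 5 gives two examples.

**Notation.** Operators are bounded and linear. The space $\mathbb R^n$ carries the Euclidean norm $|\cdot|$ and has canonical basis $(\delta_k)$. For an operator $B$ defined on $\mathbb R^n$ we put $\|B\|_c=\max_k\|B\delta_k\|$, so that $\|Bu\|\le\sqrt n\,\|B\|_c|u|$.

## 2. Biorthogonal systems and projections

### 2.1. Recurrent systems

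**Definition 2.** A biorthogonal system is *$m$-recurrent* if $\liminf_n|T(x-P_nx)|=0$ for all $x\in E$ and all operators $T:E\to\mathbb R^m$.

**Proposition 1.** *For a biorthogonal system and $m\ge1$, the following are equivalent.*

*(a) The system is $m$-recurrent.*

*(b) The function $g\circ T$ is inf-finitely determined for every operator $T:E\to\mathbb R^m$ and every upper semicontinuous (in particular, every convex) function $g:\mathbb R^m\to\mathbb R$.*

*(c) The function $|T\cdot|^2$ is inf-finitely determined for every operator $T:E\to\mathbb R^m$.*

*Proof.* Under (a), a subsequence of $T(a+P_n(x-a))$ tends to $Tx$, which gives (b). Clearly (b) implies (c). Assume (c), fix $h\in E$ and $k\ge1$, and use Definition 1 with $x=0$ and $a=h-P_kh$. Since $a-P_na=h-P_{\max(n,k)}h$, we get $\inf_{n\ge k}|T(h-P_nh)|=0$. As $k$ is arbitrary, (a) follows. $\square$

### 2.2. Chains of projections

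For projections $P,Q$ we write $P\preceq Q$ if $PQ=QP=P$. A *chain* is a finite set of finite rank projections which is totally ordered by $\preceq$. Chains on $\mathbb R^n$ are always assumed to contain $0$ and $I$. The *concatenation* of chains $\mathcal C_1,\dots,\mathcal C_k$ on $\mathbb R^{n_1},\dots,\mathbb R^{n_k}$ is the chain on the product formed by the projections
$$I\oplus\dots\oplus I\oplus\Pi\oplus0\oplus\dots\oplus0,$$
where $\Pi\in\mathcal C_i$ stands in the $i$-th place and $1\le i\le k$.

**Lemma 1.** *Let $P$ be a finite rank projection on a Banach space $Y$.*

*(i) Let $\pi:Y\to\mathbb R^n$ and $\iota:\mathbb R^n\to Y$ be operators with $\pi\iota=I$, $\pi P=0$ and $P\iota=0$. Then $\Pi\mapsto P+\iota\Pi\pi$ sends every chain on $\mathbb R^n$ to a chain on $Y$ with least element $P$. The greatest element has kernel $\ker P\cap\ker\pi$.*

*(ii) Given finitely many $y_i\in Y$ and $y_j^*\in Y^*$, there is a finite rank projection $Q\succeq P$ with $Qy_i=y_i$ and $y_j^*Q=y_j^*$ for all $i,j$.*

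*Proof.* Part (i) follows from the identity $(P+\iota\Pi\pi)(P+\iota\Pi'\pi)=P+\iota\Pi\Pi'\pi$, together with $P(P+\iota\pi)=P$ and $\pi(P+\iota\pi)=\pi$.

For (ii) it suffices to treat one vector $y\ne Py$, or one functional $y^*\ne y^*P$. Complete it to a pair $(y,y^*)$ with $y^*(y-Py)=1$. Then take $Q=P+\iota\pi$ with $\iota(1)=y-Py$ and $\pi=y^*(I-P)$. $\square$

## 3. Functions of two linear forms

**Theorem 1.** *Every infinite dimensional separable real Banach space $E$ has a fundamental and total biorthogonal system which is $2$-recurrent. For this system, $g(x_1^*,x_2^*)$ is inf-finitely determined for all $x_1^*,x_2^*\in E^*$ and every upper semicontinuous $g:\mathbb R^2\to\mathbb R$.*

We first construct finite expansions whose partial sums pass close to every target in a given ball, even after the vector and the linear forms have been perturbed. Dvoretzky's theorem then allows us to insert these expansions into $E$.

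### 3.1. Finite dimensional constructions

In Lemma 2, $\Pi_k$ is the projection of $\mathbb R^n$ onto the first $k$ coordinates.

**Lemma 2.** *Let $V\neq\{0\}$ be a finite dimensional normed space, $d\ge1$ and $R\ge200$. There are an integer $n$, a linear isometry $a:\mathbb R^d\to\mathbb R^n$ and an operator $b:\mathbb R^n\to V$ with the following property. Let $c\in\mathbb R^d$, $\xi\in\mathbb R^n$, $\psi\in V^*$, $\beta\in(\mathbb R^n)^*$ and $p\in\mathbb R$ satisfy*
$$200\le|c|\le R,\quad |\xi|\le1,\quad 1/R\le\|\psi\|\le1,\quad \|\beta\|_c\le R,\quad |p|\le R .$$
*Then $|p+(\psi b+\beta)\Pi_k(ac+\xi)|\le1$ for some $k\le n$.*

*Proof.* Let $r=\dim V$. Choose $2r$ vectors in $V$, any $r$ of which form a basis. By compactness we can rescale them so that, whenever $1/R\le\|\psi\|\le1$, at most $r-1$ of them satisfy $|\psi(v)|<2R$. Let $\Gamma$ be their largest norm. Repeating the whole list several times, we obtain $v_1,\dots,v_M$ with $M\ge(3\Gamma R)^2$, such that each of these $\psi$ satisfies $|\psi(v_i)|\ge2R$ for at least $M/2$ indices $i$.

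The set $\{1,\dots,n\}$ will be a union of consecutive intervals $I_{l,i}$, where $l\le d$ and $i\le M$. Their lengths $L_{l,i}$ are multiples of $10$. We choose them successively so that an interval of length $L$ preceded by $n'$ indices satisfies
$$\frac1{100}\sqrt{\frac{L}{dM}}>R+n'(\Gamma+R)(R+1).\tag{1}$$
For $k\in I_{l,i}$ put $(ac)_k=c_l/\sqrt{ML_{l,i}}$. This defines an isometry. Put $b\delta_k=v_i$ on the first tenth of $I_{l,i}$ and $b\delta_k=-v_i$ on the rest.

Now fix $c,\xi,\psi,\beta,p$, and let $s_k=p+(\psi b+\beta)\Pi_k(ac+\xi)$. The sum of $c_l^2/M$ over the pairs $(l,i)$ with $|\psi(v_i)|\ge2R$ is at least $|c|^2/2\ge2\cdot10^4$. The sum of $10^4\sum_{k\in I_{l,i}}\xi_k^2+(dM)^{-1}$ over all pairs is at most $10^4+1$. So there is a pair $(l,i)$ for which $\mu=\psi(v_i)$ and $\kappa=c_l/\sqrt M$ satisfy
$$|\mu|\ge2R,\qquad |\kappa|\ge(dM)^{-1/2},\qquad \Big(\sum_{k\in I_{l,i}}\xi_k^2\Big)^{1/2}\le\frac{|\kappa|}{100}.$$

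Write $L=L_{l,i}$. For $k\in I_{l,i}$ we have
$$s_k-s_{k-1}=\pm\mu\theta_k\big(\kappa/\sqrt L+\xi_k\big),\qquad \tfrac12\le\theta_k\le\tfrac32,$$
with the sign $+$ exactly on the first tenth. Also $\sum_{k\in I_{l,i}}|\xi_k|\le\sqrt L|\kappa|/100$. Divide these increments by $\mu\kappa\sqrt L$. Their sum over the first tenth is then at least $\frac1{20}-\frac3{200}>\frac1{100}$. Their sum over the whole interval is at most $\frac3{20}-\frac9{20}+\frac3{200}<-\frac1{100}$.

The right side of (1) bounds $|s_{n'}|$, so $s_k$ takes both signs on $I_{l,i}$. On this interval the increments have modulus at most $3\Gamma|\kappa|\le3\Gamma R/\sqrt M\le1$. Hence $|s_k|\le1$ for some $k$. $\square$

In the plane there is no intermediate value theorem. We replace it by the four-quadrant recursion of the classical space-filling curves. At each level, three extra coordinates prevent the perturbation from accumulating.

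**Lemma 3.** *For each integer $s\ge24$ there are $n\le4^s$, a chain $\mathcal C$ on $\mathbb R^n$, a vector $a\in\mathbb R^n$ and an operator $b:\mathbb R^n\to\mathbb R^2$ such that the following hold for every $\beta:\mathbb R^n\to\mathbb R^2$ with $\|\beta\|_c\le1$.*

*(i) For all $\xi\in\mathbb R^n$, we have $|(b+\beta)(a+\xi)|\le2^{s/2}+2^{s+1}|\xi|$.*

*(ii) If $|\xi|\le1/(16s)$ and $p\in\mathbb R^2$, $|p|\le2^{s-1}$, then $|(b+\beta)\Pi(a+\xi)-p|\le2^{25}$ for some $\Pi\in\mathcal C$.*

*Proof.* Put $\tau=1/(16s)$, $\lambda_j=2^{j/2}$ and $\varepsilon_j=150\lambda_j+2^{j+1}\tau$. Define $\rho_{24}=2^{24}$ and $\rho_j=2(\rho_{j-1}-\varepsilon_j)$. Then
$$2^{-j}\rho_j=2^{-(j-1)}\rho_{j-1}-300\cdot2^{-j/2}-4\tau .$$
Since $300\sum_{j>24}2^{-j/2}<1/4$ and $4s\tau=1/4$, we have $2^{j-1}\le\rho_j\le2^j$ for $24\le j\le s$.

For these $j$ define coordinate spaces
$$Y_j=\mathbb R\times\mathbb R^2\times W_j,\qquad W_{24}=\{0\},\qquad W_j=(\mathbb R\times Y_{j-1})^4\quad(j>24).$$
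Their dimensions satisfy $n_{24}=3$ and $n_j=4n_{j-1}+7$, so $n_j+\frac73=\frac{16}3\,4^{j-24}\le4^j$. Put
$$a_j=(\lambda_j,0,0)\in Y_j,\qquad b_j(t,q,y)=\lambda_jq .$$
We take $a=a_s$ and $b=b_s$. Since $ba=0$, $|\beta a|\le\lambda_s$, $|b\xi|\le\lambda_s|\xi|$ and $|\beta\xi|\le2^s|\xi|$, assertion (i) holds.

Consider a vector $u=(t,q,y)\in Y_j$ and an operator $B:Y_j\to\mathbb R^2$ whose restrictions to the three factors are $B_0,B_1,B_2$. Call $(u,B)$ *admissible* if
$$|t-\lambda_j|\le4,\quad |(q,y)|\le\tau,\quad \|B_1-\lambda_jI\|_c\le4,\quad \|B_0\|_c\le1,\quad\|B_2\|_c\le1 .$$
For such a pair,
$$|Bu|\le(\lambda_j+4)+(\lambda_j+4\sqrt2)\tau+2^j\tau\le7\lambda_j+2^j\tau.\tag{2}$$
We construct chains $\mathcal C_j$ on $Y_j$ such that
$$\min_{\Pi\in\mathcal C_j}|B\Pi u-p|\le2^{25}\quad\text{for all admissible }(u,B)\text{ and all }p\in[-\rho_j,\rho_j]^2.\tag{3}$$
This will prove (ii), because $(a_s+\xi,b_s+\beta)$ is admissible. For $j=24$ take $\mathcal C_j=\{0,I\}$; then $\Pi=0$ satisfies (3).

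Let $j>24$. Let $z_1,\dots,z_4$ be the points $(\pm\rho_j/2,\pm\rho_j/2)$ in cyclic order. Put $z_0=0$ and $d_i=z_i-z_{i-1}$, so that $|d_i|\le\lambda_j^2$. Let $\gamma\in W_j$ have all four components equal to $(1,a_{j-1}/\lambda_j)$, and define $\omega:W_j\to\mathbb R^2$ by
$$\omega\big((t_i,u_i)_{i\le4}\big)=\sum_{i=1}^4\big(\lambda_j^{-2}t_id_i+\lambda_j^{-1}b_{j-1}u_i\big).$$
Define $\pi:Y_j\to W_j$ and $\iota:W_j\to Y_j$ by
$$\pi(t,q,y)=y+t\gamma,\qquad \iota y=(0,\omega y,y).$$
Then $\pi\iota=I$. Let $\mathcal D$ be the chain on $W_j$ obtained by concatenating $\{0,I\}$ on each factor $\mathbb R$ and $\mathcal C_{j-1}$ on each factor $Y_{j-1}$. By Lemma 1,
$$\mathcal C_j=\{\iota\Pi\pi:\Pi\in\mathcal D\}\cup\{I\}$$
is a chain.

Let $(u,B)$ be admissible at level $j$, and write $\pi u=(t_i,u_i)_{i\le4}$. The operator $B\iota=B_1\omega+B_2$ acts on the $i$-th factor $\mathbb R$ as multiplication by a vector $w_i\in\mathbb R^2$. It acts on the $i$-th factor $Y_{j-1}$ as an operator $B^i$.

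The vector $u_i$ is within $\tau$ of $(t/\sqrt2,0,0)$. The operator $B^i$ differs from $(t',q',y')\mapsto B_1q'/\sqrt2$ by at most $1$ in the norm $\|\cdot\|_c$. As $4/\sqrt2+1<4$, each pair $(u_i,B^i)$ is admissible at level $j-1$. Moreover $|t_i-\lambda_j|\le5$ and $|w_i-d_i/\lambda_j|\le4\sqrt2+1\le7$, whence
$$|t_iw_i-d_i|\le7(\lambda_j+5)+5\lambda_j\le30\lambda_j .$$
By this estimate and (2), the point $z_i'=\sum_{l\le i}t_lw_l+\sum_{l<i}B^lu_l$ satisfies
$$|z_i'-z_i|\le120\lambda_j+3(7\lambda_{j-1}+2^{j-1}\tau)\le\varepsilon_j .$$

The set $\{B\Pi u:\Pi\in\mathcal C_j\}$ contains all points $z_i'+B^i\Pi u_i$ with $\Pi\in\mathcal C_{j-1}$ and $1\le i\le4$. Given $p\in[-\rho_j,\rho_j]^2$, choose $i$ with $p-z_i\in[-\rho_j/2,\rho_j/2]^2$. Since $\rho_j/2+\varepsilon_j=\rho_{j-1}$, we have $p-z_i'\in[-\rho_{j-1},\rho_{j-1}]^2$. The induction hypothesis for $(u_i,B^i)$ gives (3). $\square$

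Lemma 3 only tolerates a small perturbation $\xi$. The divergence of the harmonic series removes this restriction.

**Lemma 4.** *For every $R\ge1$ there are an integer $n$, a chain $\mathcal C$ on $\mathbb R^n$, a vector $a\in\mathbb R^n$ and an operator $b:\mathbb R^n\to\mathbb R^2$ such that*
$$\min_{\Pi\in\mathcal C}|(b+\beta)\Pi(a+\xi)-p|\le1/R$$
*whenever $\xi\in\mathbb R^n$, $\beta:\mathbb R^n\to\mathbb R^2$ and $p\in\mathbb R^2$ satisfy $|\xi|,\|\beta\|_c,|p|\le R$.*

*Proof.* Put $\eta=2^{-25}R^{-2}$ and $\Lambda=R/\eta$. It suffices to obtain the bound $2^{25}$ under the assumptions $\|\beta\|_c\le1$ and $|\xi|,|p|\le\Lambda$. Indeed, replacing $(a,b)$ by $(\eta a,Rb)$ then gives the lemma.

Choose $s_0\ge24$ such that $\Lambda+s^22^{s/2}\le2^{s-2}$ for all $s\ge s_0$. Then choose $s_1$ with
$$\sum_{s=s_0}^{s_1}\frac1s>(32\Lambda)^2 .$$
Call the data given by Lemma 3 a block of order $s$. For $s=s_0,\dots,s_1$, in this order, take $s$ blocks of order $s$. Let $\mathbb R^n$ be the product of their spaces and $\mathcal C$ the concatenation of their chains. The components of $a$ and the restrictions of $b$ are those of the blocks.

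Given $\xi$, let $\xi^{(s)}$ be its component on the blocks of order $s$, and put
$$\sigma_s=\sum_{i=s_0}^s2^{i-s}|\xi^{(i)}| .$$
Young's convolution inequality gives $\sum_s\sigma_s^2\le4\Lambda^2$. By the choice of $s_1$, there is $s\in[s_0,s_1]$ with $\sigma_s\le1/(16\sqrt s)$. Hence, on one of the $s$ blocks of order $s$, the component of $\xi$ has norm at most $1/(16s)$.

Let $z$ be the contribution to $(b+\beta)(a+\xi)$ of all the blocks preceding this one. By Lemma 3(i) and the Cauchy–Schwarz inequality,
$$|z|\le\sum_{i=s_0}^s\big(i2^{i/2}+2^{i+1}\sqrt i\,|\xi^{(i)}|\big)\le s^22^{s/2}+2^{s+1}\sqrt s\,\sigma_s\le s^22^{s/2}+2^{s-3}.$$
Thus $|p-z|\le2^{s-1}$. We conclude by applying Lemma 3(ii) to the selected block, with target $p-z$. $\square$

### 3.2. Construction in an arbitrary Banach space

We use Dvoretzky's theorem in the following form [8]: every infinite dimensional Banach space contains, for each $n$, a subspace which is $2$-isomorphic to Euclidean $\mathbb R^n$.

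**Lemma 5.** *Let $Z\subset E$ be a closed subspace of finite codimension, $F\subset E$ a finite dimensional subspace, and $n\ge1$. There are operators $A:E\to\mathbb R^n$ and $J:\mathbb R^n\to Z$ such that $\|A\|\le1$, $A|_F=0$, $AJ=I$, $\|J\|_c\le7$, and*
$$\operatorname{dist}(z,Z\cap\ker A)\le7|Az|\qquad\text{for all }z\in Z.\tag{4}$$

*Proof.* The annihilator $Z^\perp$ is finite dimensional. So we may enlarge $F$ and assume that $\|g\|\le2\|g|_F\|$ for all $g\in Z^\perp$. Choose $h_1,\dots,h_n\in F^\perp$ with $|c|/2\le\|\sum c_kh_k\|\le|c|$ for all $c\in\mathbb R^n$, and put $Ax=(h_k(x))_{k\le n}$.

For $h\in F^\perp$ and $g\in Z^\perp$ we have $\|g\|\le2\|h+g\|$, and so $\|h\|\le3\|h+g\|$. By the Hahn–Banach theorem, $\|h|_Z\|\ge\|h\|/3$. The image under $A$ of the unit ball of $Z$ is therefore a convex set whose support function is at least $|\cdot|/6$. It contains the open ball of radius $1/6$.

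Hence each $c\in\mathbb R^n$ has a preimage in $Z$ of norm at most $7|c|$. Taking $c=\delta_k$ defines $J$, and taking $c=Az$ proves (4). $\square$

**Definition 3.** A *state* is a pair $(P,\Phi)$, where $P$ is a finite rank projection on $E$ and $\Phi:E\to\mathbb R^d$, $d\ge1$, is a surjective operator with $\Phi P=0$. The state is *regular* if
$$\operatorname{dist}(z,\ker P\cap\ker\Phi)\le7|\Phi z|\qquad\text{for all }z\in\ker P .$$

The coordinates of $\Phi x$ are coefficients of $x$ which have not been used yet and which will drive the next partial sums. We need $|\Phi x|$ to be neither too large nor too small. The next lemma lets us run through all scales.

**Lemma 6.** *For every state $(P,\Phi)$ there is a regular state $(P^+,\Phi^+)$, with the same $d$, such that $P\preceq P^+$ and $\|\Phi^+-\frac12\Phi\|\le1$.*

*Proof.* Since $\Phi=\Phi(I-P)$ is onto, there is $U:\mathbb R^d\to\ker P$ with $\Phi U=I$. Apply Lemma 5 with $Z=\ker P\cap\ker\Phi$, $F=P(E)+U(\mathbb R^d)$ and $n=d$. Put
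$$P^+=P+(U-\tfrac12J)\Phi,\qquad\Phi^+=A+\tfrac12\Phi .$$
By Lemma 1, $P^+$ is a projection with kernel $Z$ and $P\preceq P^+$. We have $\Phi^+P=0$ and $\Phi^+(U-\frac12J)=\frac12I-\frac12I=0$, so $\Phi^+P^+=0$. Finally, $\Phi^+$ agrees with $A$ on $Z$. It is therefore onto, and regularity is inequality (4). $\square$

**Lemma 7.** *Let $D=7010$ and $C=2D+2$. For every regular state $(P,\Phi)$ there is a chain $\mathcal C$ with least element $P$, whose elements satisfy $\Phi Q=0$, such that*
$$\min_{Q\in\mathcal C}|TQx|\le C$$
*for every operator $T:E\to\mathbb R^2$ with $\|T\|\le1$ and every $x$ in the set*
$$K=\{x\in E:\|x\|\le1,\ 200\le|\Phi x|\le500\}.$$

*Proof.* Lemma 4 can only be used with two vectors whose images under $T$ span the plane. The first part of the chain will either give the conclusion directly or provide two such vectors.

*Step 1: the first part of the chain.* Let $Z=\ker P\cap\ker\Phi$. Regularity, applied to $x-Px$, gives $\operatorname{dist}(Px,Z)\le3501$ for $x\in K$. As $P(K)$ is relatively compact, there is a finite set $S\subset Z$, containing a nonzero vector, with
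$$\operatorname{dist}(Px,S)\le3502\qquad(x\in K).\tag{5}$$
Let $V=\operatorname{span}S$ and $R=\max(500,\|P\|,\max_{v\in S}\|v\|)$. Take $n,a,b$ from Lemma 2. Then take $A,J$ from Lemma 5, applied to $Z$, $F=P(E)+V$ and $n$. By Lemma 1, the operators
$$Q_k=P+(J+b)\Pi_k(A+a\Phi),\qquad0\le k\le n,$$
form a chain. They satisfy $\Phi Q_k=0$.

Let $Z'=Z\cap\ker A$. Then $V\subset Z'\subset\ker Q_n$. For $x\in K$ we can write $Q_kx=Px+Jy+by$ with $|y|\le501$. By (4) and (5),
$$\operatorname{dist}(Q_kx,Z')\le3502+7\cdot501=D-1 .$$
By compactness again, there is a finite set $S'\subset Z'$ with
$$\operatorname{dist}(Q_kx,S')\le D\qquad(x\in K,\ 0\le k\le n).\tag{6}$$

*Step 2: the second part of the chain.* We treat in turn all triples $(\varphi,v_1,v_2)$, where $\varphi$ is one of the $d$ coordinates of $\Phi$ and $v_1,v_2\in S'$. Let $P'$ be the greatest projection constructed before the current triple. We maintain the conditions $\Phi P'=0$ and $S'\subset\ker P'$, which hold for $P'=Q_n$.

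Define $U:\mathbb R^2\to E$ by $U\delta_i=v_i$. Take $n',\mathcal C',a',b'$ from Lemma 4 with the parameter
$$R'=500\sqrt d\,(1+\|U\|)(1+\|P'\|).$$
Take $A',J'$ from Lemma 5, applied to $\ker P'\cap\ker\Phi$, $P'(E)+\operatorname{span}S'$ and $n'$. Append the projections
$$Q_\Pi=P'+(J'+Ub')\,\Pi\,(A'+a'\varphi),\qquad\Pi\in\mathcal C',$$
where $a'\varphi$ is the operator $x\mapsto\varphi(x)a'$. Lemma 1 applies. The two conditions are preserved, because $\Phi(J'+Ub')=0$ and $A'+a'\varphi$ vanishes on $S'$. After the last triple we have the chain $\mathcal C$.

Suppose that $x\in K$, $\|T\|\le1$, and that some triple satisfies
$$|\varphi(x)|\ge d^{-1/2},\qquad|\det(Tv_1,Tv_2)|\ge1.\tag{7}$$
The $2\times2$ matrix $M=TU$ satisfies $\|M^{-1}\|=\|M\|/|\det M|\le\|U\|$. We have
$$TQ_\Pi x=\varphi(x)\,M\big[(b'+\beta)\Pi(a'+\xi)-p\big],$$
where
$$\beta=M^{-1}TJ',\qquad\xi=\frac{A'x}{\varphi(x)},\qquad p=-\frac{M^{-1}TP'x}{\varphi(x)} .$$
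The numbers $\|\beta\|_c$, $|\xi|$, $|p|$ and $\|\varphi(x)M\|$ are all at most $R'$. By Lemma 4, $|TQ_\Pi x|\le1$ for some $\Pi$.

*Step 3: conclusion.* Let $x\in K$ and $\|T\|\le1$. We may assume that $|TQ_kx|>C$ for all $0\le k\le n$, and it remains to find a triple satisfying (7). A suitable $\varphi$ exists because $|\Phi x|\ge1$.

Put $\nu=TPx/|TPx|$ and $\psi(y)=\langle Ty,\nu\rangle$. By (5), some $v\in S$ has $\psi(v)\ge C-3502\ge1$. Hence $1/R\le\|\psi|_V\|\le1$. Since
$$\psi(Q_kx)=\psi(Px)+(\psi b+\psi J)\Pi_k(a\Phi x+Ax),$$
Lemma 2 gives $k$ with $|\psi(Q_kx)|\le1$.

By (6), choose $v_1,v_2\in S'$ within distance $D$ of $Px$ and $Q_kx$ respectively. Use an orthonormal basis of $\mathbb R^2$ whose first vector is $\nu$. The first coordinate of $Tv_1$ is at least $D+2$, and the second has modulus at most $D$. The first coordinate of $Tv_2$ has modulus at most $D+1$, and the second has modulus at least $C-1-D=D+1$. Therefore
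$$|\det(Tv_1,Tv_2)|\ge(D+2)(D+1)-D(D+1)\ge1.\qquad\square$$

We can now prove a uniform version of Theorem 1, which does not require separability.

**Proposition 2.** *Let $P$ be a finite rank projection on an infinite dimensional real Banach space $E$. There is a chain $\mathcal C$ with least element $P$ such that*
$$\min_{Q\in\mathcal C}|T(x-Qx)|\le15000\,\|T\|\operatorname{dist}(x,P(E))$$
*for all $x\in E$ and all operators $T:E\to\mathbb R^2$.*

*Proof.* Choose a nonempty finite set $G$ of norm one functionals with $\|y\|\le2\max_{g\in G}|g(y)|$ on $P(E)$. By Lemma 1(ii), there is a finite rank projection $P'\succeq P$, different from $P$, with $gP'=g$ for all $g\in G$. Write $P'-P=U\Phi_0$, where $\Phi_0:E\to\mathbb R^d$ is onto, $U$ is injective and $\|U\|\le1$. Then $(P,\Phi_0)$ is a state. Since $g(Px)=g(x)-g(U\Phi_0x)$ for $g\in G$,
$$\|Px\|\le2\big(\|x\|+|\Phi_0x|\big).\tag{8}$$

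Choose $r\ge1$ with $\|\Phi_0\|\le420\cdot2^r$. Starting from $(P,\Phi_0)$, perform $r$ rounds. In round $i$, Lemma 6 turns the current state into a regular state with second component $\Phi_i$. We then append the chain given by Lemma 7. Its greatest element, together with $\Phi_i$, is the next state.

Let $\mathcal C$ consist of $P$ and all the projections so obtained. From $\|\Phi_i-\frac12\Phi_{i-1}\|\le1$ we get $\|\Phi_i-2^{-i}\Phi_0\|\le2$.

Let $\|x\|\le1$ and $\|T\|\le1$.

*Case 1:* $|\Phi_0x|\le420$. Then $|TPx|\le842\le C$ by (8).

*Case 2:* $|\Phi_0x|>420$. Then $210<2^{-i}|\Phi_0x|\le420$ for some $1\le i\le r$. Hence $200\le|\Phi_ix|\le500$, and round $i$ contains a projection $Q$ with $|TQx|\le C$.

By homogeneity, $\min_{Q\in\mathcal C}|T(x-Qx)|\le(C+1)\|T\|\|x\|$ for all $x$ and $T$. The left side does not change when an element of $P(E)$ is added to $x$, and $C+1\le15000$. $\square$

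*Proof of Theorem 1.* Let $(y_k)$ be dense in $E$. Start from the zero projection. At stage $k$, use Lemma 1(ii) to enlarge the last projection to a finite rank projection $R_k$ with $y_k\in R_k(E)$. Then append the chain given by Proposition 2 for $P=R_k$.

After deleting repetitions, we obtain an infinite increasing sequence of finite rank projections. Its consecutive differences are projections, and the product of two distinct differences is zero. Choose a basis in the range of each difference and list these bases in order. The coordinate functionals, composed with the corresponding differences, complete them to a biorthogonal system $(e_n,e_n^*)$. Every nonzero projection of our sequence is one of the $P_n$.

The span of the $e_n$ contains every $y_k$, so the system is fundamental. For each $x$ we have $\operatorname{dist}(x,R_k(E))\to0$, and the ranks of the $R_k$ tend to infinity. By Proposition 2, the system is $2$-recurrent. If $e_n^*(x)=0$ for all $n$, recurrence gives $Tx=0$ for every $T:E\to\mathbb R^2$, so the system is total. The last assertion of the theorem follows from Proposition 1. $\square$

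## 4. Functions of three linear forms

We refer to [3] for the cotype $2$ constant $C_2$, the $2$-summing norm $\pi_2$ and the norm $\gamma_2$ of factorization through a Hilbert space. We use three known results.

**(A)** (Pisier [10], see also [11, Chapter 10].) There is an infinite dimensional separable Banach space $X$ such that $X$ and $X^*$ have cotype $2$ and every operator from $X$ into a Hilbert space is absolutely summing. In particular, there is a constant $K_X$ with $\pi_2(u)\le K_X\gamma_2(u)$ for all finite rank operators $u$ defined on $X$. We fix such a space and call it Pisier's space.

**(B)** (Pisier [11, Theorem 4.1].) There is an absolute constant $c_0$ such that every finite rank operator $u:Y_1\to Y_2$ between Banach spaces satisfies
$$\gamma_2(u)\le c_0\big(C_2(Y_1^*)\,C_2(Y_2)\big)^{3/2}\|u\| .$$

**(C)** (John and Dvoretzky–Rogers, see [8].) If $\dim Y=N$, there is an isomorphism $S:\mathbb R^N\to Y$ with $\|S\|\le1$, $\|S^{-1}\|\le\sqrt N$, and $\|S|_H\|\ge(\dim H)/N$ for every subspace $H\subset\mathbb R^N$.

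**Theorem 2.** *Let $(e_n,e_n^*)_{n\ge1}$ be any biorthogonal system in Pisier's space $X$, and let $m\ge3$. There are $x\in X$ and a surjective operator $T:X\to\mathbb R^m$ such that:*

*(i) $n^{-\alpha}|TP_nx|\to\infty$ for every $\alpha<\frac12-\frac1m$;*

*(ii) there is no point of $X$ with respect to which the convex function $|T\cdot|^2$ is inf-finitely determined.*

Pisier proved that projections of rank $N$ on $X$ have norm at least $c\sqrt N$ [10]. We need such a bound to persist modulo the next $N$ vectors of the system. The first step is a quantitative form of his theorem on lifting Rademacher sums [9]. We include a proof, adapted from the argument with Bernstein's inequality used to estimate the $K$-convexity constant (see [2]). Below, $\|\cdot\|_{L_2}$ refers to the uniform measure on the signs $\epsilon_i=\pm1$.

**Lemma 8.** *Let $N\ge2$, let $F\subset X$ be a subspace of dimension at most $N$, and let $q:X\to X/F$ be the quotient map. Any $z_1,\dots,z_k\in X/F$ have preimages $x_1,\dots,x_k\in X$ with*
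$$\Big\|\sum\epsilon_ix_i\Big\|_{L_2}\le c_1\log N\,\Big\|\sum\epsilon_iz_i\Big\|_{L_2},$$
*where $c_1$ is an absolute constant.*

*Proof.* For each $\epsilon\in\{-1,1\}^k$, let $\Psi(\epsilon)$ be a preimage of $\sum\epsilon_iz_i$ of the same norm. We may assume that $\|\Psi\|_{L_2}=1$. Let $\Psi_j$ be the part of degree $j$ in the Walsh expansion of $\Psi$. Then $\Psi_1=\sum\epsilon_ix_i$ with $qx_i=z_i$, and $\Psi_j$ takes its values in $F$ for $j\ne1$.

For $|t|\le1$, the function $\sum_jt^j\Psi_j$ is the convolution of $\Psi$ with a probability measure, so its norm is at most $1$. Consequently
$$\Psi-2\sum_j2^{-j}\Psi_j=\sum_j(1-2^{1-j})\Psi_j$$
has norm at most $3$. This function takes its values in $F$, which is $\sqrt N$-isomorphic to a Hilbert space by (C). Orthogonality gives $\|\Psi_j\|_{L_2}\le6\sqrt N$ for $j\ge2$.

Let $l=\lceil\log_2(6\sqrt N)\rceil$. It follows that the polynomial $t\mapsto\sum_{j\le l}t^j\Psi_j$ has norm at most $2$ on $[-\frac12,\frac12]$. Bernstein's inequality states that $|p'(0)|\le2l\max_{|t|\le1/2}|p(t)|$ for real polynomials $p$ of degree at most $l$. Composing with a norm one functional which norms $\Psi_1$, we obtain $\|\Psi_1\|_{L_2}\le4l$. $\square$

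In the rest of this section, $\lesssim$ hides constants depending only on $X$ and $m$.

**Lemma 9.** *Let $N$ be a positive multiple of $4$ and let $P$ be a projection of rank $N$ on $X$. Let $F\subset\ker P$ have dimension at most $N$, and let $q:X\to X/F$ be the quotient map. Then*
$$\sqrt N\lesssim(\log N)^3\,\|qP\| .$$

*Proof.* Lemma 8 and the cotype of $X$ give $C_2(X/F)\lesssim\log N$. By (A) and (B),
$$\pi_2(qP)\lesssim(\log N)^{3/2}\|qP\|.\tag{9}$$

The space $Y=qP(X)$ has dimension $N$. Take $S:\mathbb R^N\to Y$ from (C). Lemma 8, applied to the vectors $S\delta_i$, gives $\widetilde S:\mathbb R^N\to X$ with $q\widetilde S=S$ and $\|\sum\epsilon_i\widetilde S\delta_i\|_{L_2}\lesssim\sqrt N\log N$. The range of $\widetilde S$ lies in $P(X)+F$, where $qP=q$. Hence $qP\widetilde S=S$.

For a standard Gaussian vector $g$ in $\mathbb R^N$, the contraction principle yields
$$\mathbb E\|\widetilde Sg\|^2\le\mathbb E\max_ig_i^2\cdot\Big\|\sum\epsilon_i\widetilde S\delta_i\Big\|_{L_2}^2\lesssim N(\log N)^3 .$$
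Choose an orthonormal basis $(f_i)$ of $\mathbb R^N$ so that $f_i$ maximizes $\|\widetilde Sf\|$ among the unit vectors orthogonal to $f_1,\dots,f_{i-1}$. Gaussian averages are rotation invariant and dominate Rademacher averages up to an absolute constant. So the cotype of $X$ gives $\sum_i\|\widetilde Sf_i\|^2\lesssim N(\log N)^3$. The terms of this sum do not increase. Therefore, for $H=\operatorname{span}(f_i:i>N/2)$,
$$\|\widetilde S|_H\|=\|\widetilde Sf_{N/2+1}\|\lesssim(\log N)^{3/2}.\tag{10}$$

By (C), we can successively choose orthonormal vectors $h_1,\dots,h_{N/4}\in H$ with $\|Sh_i\|\ge1/4$. Then
$$\frac{\sqrt N}8\le\Big(\sum_i\|qP\widetilde Sh_i\|^2\Big)^{1/2}\le\pi_2(qP)\,\|\widetilde S|_H\| .$$
Now use (9) and (10). $\square$

It remains to choose $x$ and $T$ at random. Random functionals are used in a similar way in [12] to show that certain sequences are weakly closed.

*Proof of Theorem 2.* For $j\ge2$, apply Lemma 9 to $P_{2^j}$ and $F_j=\operatorname{span}(e_k:2^j<k\le2^{j+1})$. We obtain a constant $c>0$, unit vectors $x_j\in X$ and norm one functionals $\psi_j\in F_j^\perp$ with
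$$\psi_j(P_{2^j}x_j)\ge c\,2^{j/2}j^{-3}.$$

Let $x=\sum_{j\ge2}j^{-2}t_jx_j$, where the $t_j$ are independent and uniform on $[-1,1]$. Conditionally on $(t_i)_{i\ne j}$, the variable $\psi_j(P_{2^j}x)$ is uniform on an interval of length at least $2c\,2^{j/2}j^{-5}$. So its modulus is less than $c\,2^{j/2}j^{-7}$ with probability at most $j^{-2}$. By the Borel–Cantelli lemma, we can fix $x$ for which this happens for only finitely many $j$. Since $\psi_j$ vanishes on $F_j$, for all large $j$ we get
$$|\psi_j(P_nx)|\ge c\,2^{j/2}j^{-7}\qquad\text{whenever }2^j\le n\le2^{j+1}.\tag{11}$$

Let $\xi_j$ and $\zeta_k$ be independent random vectors, uniform on the unit ball of $\mathbb R^m$. Define
$$Ty=\sum_{j\ge2}j^{-2}\psi_j(y)\,\xi_j+\sum_{k\ge1}2^{-k}\frac{e_k^*(y)}{\|e_k^*\|}\,\zeta_k .$$
Let $n$ be large and $2^j\le n<2^{j+1}$. Condition on all the variables except $\xi_j$. By (11), $TP_nx$ is then uniform on a ball of radius at least $c\,2^{j/2}j^{-9}$. Comparing volumes gives
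$$\mathbb P\big(|TP_nx|\le n^\alpha\big)\lesssim n^{m(\alpha-1/2)}(\log n)^{9m}.$$
The right side is summable when $\alpha<\frac12-\frac1m$. Applying the Borel–Cantelli lemma to a sequence of exponents increasing to $\frac12-\frac1m$, we see that (i) holds almost surely.

Conditionally on $(\xi_j)$, the vectors $Te_k$ are independent and have densities. So, almost surely, any $m$ of them form a basis of $\mathbb R^m$. Fix $T$ with this property and with (i). It is surjective, and $|TP_nx|\to\infty$ because $m\ge3$.

To prove (ii), let $a\in X$. Choose $h\in x+\operatorname{span}(e_n:n\ge1)$ with $T(a+h)=0$, and put $w_n=T(a+P_nh)$. The sequence $P_n(h-x)$ is eventually constant, so $|w_n|\to\infty$. Choose $k\ge1$ with $w_n\ne0$ for all $n>k$. Then choose
$$z\in e_1+\operatorname{span}(e_{k+1},\dots,e_{k+m})\quad\text{with }Tz=0 .$$
We have $TP_nz=Te_1\ne0$ for $n\le k$, and $TP_nz=0$ for $n\ge k+m$. Hence, for all but finitely many real $t$, none of the vectors $w_n+tTP_nz$ is zero. Their norms tend to infinity. For such a $t$, the point $y=a+h+tz$ satisfies
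$$|Ty|^2=0<\inf_n|T(a+P_n(y-a))|^2 .$$
Thus $|T\cdot|^2$ is not inf-finitely determined with respect to $a$. $\square$

Proposition 1 and Theorems 1 and 2 together give the exact threshold.

**Corollary 1.** *For an integer $m\ge1$, the following are equivalent.*

*(a) Every infinite dimensional separable real Banach space has an $m$-recurrent biorthogonal system.*

*(b) Every such space has a biorthogonal system for which all real-valued convex functions of $m$ continuous linear forms are inf-finitely determined.*

*(c) Every such space has a biorthogonal system for which each sum of $m$ squares of continuous linear forms is inf-finitely determined with respect to at least one point.*

*(d) $m\le2$.*

## 5. Examples

In both examples, Pisier's space $X$ carries a system given by Theorem 1. This system is $2$-recurrent and, by Theorem 2, not $3$-recurrent. Let $x$ and $T=(x_1^*,x_2^*,x_3^*)$ be given by Theorem 2 for $m=3$.

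*Example 1.* The convex quadratic forms $f_1=(x_1^*)^2+(x_2^*)^2$ and $f_2=(x_3^*)^2$ are inf-finitely determined with respect to every point. Their sum is inf-finitely determined with respect to no point. By contrast, finite determination is preserved by sums, a fact applied to the Lagrangian in the proof of the Karush–Kuhn–Tucker theorem [1, Corollary 5].

*Example 2.* Fix $a\in X$, and call the points $a+P_n(y-a)$ the truncations of $y$. Consider a constraint $Ly\in\Omega$, where $L:X\to\mathbb R^2$ is any operator and $\Omega\subset\mathbb R^2$ is open. By $2$-recurrence, every feasible point has infinitely many feasible truncations.

Now consider the constraint $Ty\in\Omega$, where $\Omega\subset\mathbb R^3$ is any nonempty bounded open set. The system is fundamental and $T$ is onto, so $T$ maps $\operatorname{span}(e_n:n\ge1)$ onto $\mathbb R^3$. Hence there is a feasible point $y\in a+x+\operatorname{span}(e_n:n\ge1)$. Since $|TP_nx|\to\infty$, only finitely many truncations of $y$ are feasible.
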